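# Adam with hyperparameters close to one without Lipschitz smoothness: the critical Hölder exponent is 1/7

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iiduka proposed analyzing Adam with a small constant learning rate $\alpha$ and hyperparameters $\beta_1,\beta_2$ close to one without assuming that the gradient is Lipschitz continuous. We ask how much smoothness is needed for a small learning rate to guarantee small gradients, however close $\beta_1$ is to one. For bounded losses and bounded gradient noise with a bounded density, the critical Hölder exponent of the gradient is $1/7$. Above $1/7$, the long-run mean squared gradient norm is $\mathcal O(\alpha^{1/16})$, uniformly in $\beta_1\in[1/2,1)$. For each exponent below $1/7$, we construct one loss on the real line for which it is at least $1/4$, for every small learning rate and every batch size, once $\beta_1$ is close enough to one. Both results hold for Adam with $\beta_2$ sufficiently close to one, for AMSGrad with any $\beta_2$, and for SGD with momentum. The positive result rests on an averaged descent lemma that is valid for non-Lipschitz gradients.

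## 1 Introduction

### 1.1 Background

Adam [14] and AMSGrad [19] move along an exponential average of stochastic gradients. The weight $\beta_1$ of this average is usually close to one. Most nonconvex analyses of such methods use the inequality

$$f(y)-f(x)-\nabla f(x)^\top(y-x)\le \frac L2\|y-x\|^2, \tag{1.1}$$

which holds when $\nabla f$ is $L$-Lipschitz.

Table 1 lists the results closest to this paper. Under (1.1), Liu, Gao, and Yin [16] obtained an error of order $\alpha$ for SGD with momentum when $\alpha=\mathcal O((1-\beta_1)/L)$. Gitman et al. [7] allowed $\beta_1$ to tend to one slowly. Without (1.1), the listed stationarity guarantees fix $\beta_1$ [11], tie $1-\beta_1$ to the learning rate [22], or randomize the learning rate [17].

**Table 1.** Earlier results for nonconvex losses.

| Optimizer | Regularity | Parameters | Conclusion |
|---|---|---|---|
| Momentum [16] | Lipschitz gradient | $\alpha=\mathcal O((1-\beta_1)/L)$ | Long-run error $\mathcal O(\alpha)$ |
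| Momentum [7] | Lipschitz gradient | $\sum_k\alpha_k^2/(1-\beta_{1k})<\infty$ | Gradients vanish along a subsequence |
| Momentum [11] | Hölder gradient | $\beta_1$ fixed, $\alpha_k\to0$ | Best-iterate rate |
| Adam family [22] | Path differentiable | $1-\beta_{1k}\propto\alpha_k$ | Stationary cluster points |
| Adam [17] | Lipschitz loss | Randomly scaled learning rate | Relaxed stationarity of an averaged iterate |
| Adam [12] | $C^1$, bounded iterates | Any $\alpha$ and $\beta_1$ | Bounds on inner products |

### 1.2 Motivation

Iiduka [12] drops both Lipschitz smoothness and any required relation between $\alpha$ and $\beta_1$. The asymptotic bounds in [12, Corollary 3.1] improve as $\beta_1$ increases to one with $\alpha$ fixed. This suggests the following question.

> Fix a small learning rate. How smooth must the loss be for Adam to remain nearly stationary for all $\beta_1$ close to one?

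#### 1.2.1 Performance measure

The bounds in [12] concern $\mathbb E[m_k^\top(\theta_k-\theta^\star)]$ and $\mathbb E[\nabla f(\theta_k)^\top(\theta_k-\theta)]$, where $m_k$ is the momentum. The bounds on the second quantity contain a term that does not vanish for any choice of parameters, so they do not decide the question. We measure stationarity directly by

$$\mathcal G_K:=\frac1K\sum_{k=1}^K\mathbb E\left[\|\nabla f(\theta_k)\|^2\right]. \tag{1.2}$$

### 1.3 Our results and contribution

Table 2 gives the answer when the gradient noise has a density.

**Table 2.** Results for $\nu$-Hölder gradients and a small constant learning rate $\alpha$.

| Exponent | Loss | $\beta_1$ | Long-run value of (1.2) |
|---|---|---|---|
| $\nu>1/7$ (Theorem 3.1) | Every bounded loss | Every $\beta_1\in[1/2,1)$ | At most $C\alpha^{1/16}$ |
| $\nu<1/7$ (Theorem 3.2) | One fixed loss | Every $\beta_1$ close enough to $1$ | At least $1/4$ |

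The first contribution is a substitute for (1.1). The natural step length of the method is $h=\sqrt{\alpha(1-\beta_1)}$. Hölder continuity bounds the left side of (1.1) for such a step only by $h^{1+\nu}$. For $\nu>1/7$, we show that its weighted average along the run is of order $h^2$, as it would be for a Lipschitz gradient (Lemma A.4).

The second contribution is a matching counterexample, on which the iterates spread almost uniformly over a periodic landscape. To our knowledge, neither a bound on (1.2) that is uniform in $\beta_1$ for non-Lipschitz gradients nor a regularity threshold for such a bound was known.

The proofs use several ideas from other fields.

- Lemma A.3 is a velocity averaging estimate in the tradition of [8, 2]. It adapts the multiplier method of Jabin, Lin, and Tadmor [13] to discrete time and uses a commutator estimate of DiPerna–Lions type [5].
- We measure densities by the triangular discrimination [20], whose square root is known to be a Hilbertian metric [6].
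- The counterexample uses the phase stability principle of particle accelerators [21, 18], related to the accelerator modes of area-preserving maps [4].
- Lemma A.8 uses Kramers' energy averaging [15] and the modified energy of a symplectic integrator [10].

Section 2 states the assumptions and the algorithm, Section 3 gives the theorems, and Section 4 discusses what remains open. All proofs are in Appendix A.

## 2 Mathematical preliminaries

### 2.1 Nonconvex optimization

We seek points where the gradient of $f\colon\mathbb R^d\to\mathbb R$ is small. The mini-batch drawn at step $k$ defines a random vector field $g_k\colon\mathbb R^d\to\mathbb R^d$. We assume the following, for some $B>0$ and $\nu\in(0,1]$.

- **(S1)** $f$ is continuously differentiable and $|f|\le B$.
- **(S2)** The $g_k$ are independent copies of a random field $g$ with $\mathbb E[g(\theta)]=\nabla f(\theta)$ and $\|g(\theta)\|\le B$ for all $\theta$.
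- **(S3)** For each $\theta$, the vector $g(\theta)$ has a Lebesgue density bounded by $B$.
- **(S4)** Almost surely, $\|g(\theta)-g(\theta')\|\le B\|\theta-\theta'\|^\nu$ for all $\theta,\theta'$.

If single samples satisfy these conditions, then so do mini-batches of any fixed size, with a different $B$. Condition (S3) excludes plain sampling from a finite data set. It can be enforced by adding a small uniform perturbation to the gradient.

### 2.2 Adam

**Algorithm 1** (Adam [14]). Choose $\alpha,\epsilon>0$, $\beta_1,\beta_2\in[0,1)$, and $\theta_0\in\mathbb R^d$. Set $m_{-1}=v_{-1}=0$. For $k=0,1,\dots$:

1. $m_k:=\beta_1m_{k-1}+(1-\beta_1)g_k(\theta_k)$ and $\hat m_k:=m_k/(1-\beta_1^{k+1})$.
2. $v_k:=\beta_2v_{k-1}+(1-\beta_2)g_k(\theta_k)\odot g_k(\theta_k)$ and $\hat v_k:=v_k/(1-\beta_2^{k+1})$.
3. $\mathsf H_k:=\mathsf{diag}(\sqrt{\hat v_{k,i}}+\epsilon)$.
4. $\theta_{k+1}:=\theta_k-\alpha\mathsf H_k^{-1}\hat m_k$.

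Here $\odot$ is the coordinatewise product. The stabilizer $\epsilon$ plays the role of the lower bound $\sqrt{v_*}$ in [12].

We need little about steps 2 and 3. Call a sequence of diagonal matrices $\mathsf H_k$ **$\kappa$-slow** if $\mathsf H_k$ is determined by $g_0,\dots,g_k$, its diagonal entries lie in $[\epsilon,\epsilon+B]$, and

$$\limsup_{k\to\infty}\|\mathsf H_{k+1}-\mathsf H_k\|\le\kappa\quad\text{almost surely}.$$

Adam is $B\sqrt{1-\beta_2}$-slow, because $|v_{k+1,i}-v_{k,i}|\le(1-\beta_2)B^2$. The following variants are $0$-slow:

- AMSGrad with any $\beta_2$. It replaces $\hat v_k$ by its running maximum, which is the monotonicity condition used in [12].
- Adam with a schedule $\beta_{2k}\to1$ and $\hat v_k:=v_k$.
- SGD with momentum, for which $\mathsf H_k$ is constant.

## 3 Analysis of Adam for Nonconvex Optimization

### 3.1 A bound uniform in $\beta_1$ above the exponent $1/7$

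**Theorem 3.1.** *Suppose that (S1)–(S4) hold with $\nu>1/7$. There is $C=C(d,B,\epsilon,\nu)$ with the following property. For all $\alpha\in(0,1/4]$ and $\beta_1\in[1/2,1)$, there is $\kappa>0$ such that Algorithm 1, with any $\kappa$-slow preconditioner and any $\theta_0$, satisfies*

$$\limsup_{K\to\infty}\mathcal G_K\le C\alpha^{1/16}.$$

The learning rate needed for a given accuracy can therefore be chosen before $\beta_1$. Compared with [16, Theorem 1], Theorem 3.1 removes both Lipschitz smoothness and the restriction $\alpha=\mathcal O(1-\beta_1)$. In exchange, it assumes boundedness and (S3), it is asymptotic in $K$, and its power of $\alpha$ is smaller.

### 3.2 Failure below the exponent $1/7$

**Theorem 3.2.** *For each $\nu\in(0,1/7)$, there is a bounded $f\colon\mathbb R\to\mathbb R$, with bounded $\nu$-Hölder derivative, that has the following property.*

*Let $g=f'+\zeta$, where $\zeta$ is any bounded, centered random variable with a bounded density. Let $B$ be such that (S1)–(S4) hold, and let $\epsilon>0$. For every sufficiently small $\alpha>0$, there is $\bar\beta_1<1$ such that, for every $\beta_1\in[\bar\beta_1,1)$, there is $\kappa>0$ for which Algorithm 1, with any $\kappa$-slow preconditioner and any $\theta_0$, satisfies*

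$$\liminf_{K\to\infty}\mathcal G_K\ge\frac14. \tag{3.1}$$

*Moreover, for every $1$-Lipschitz function $\psi$ of period $4$,*

$$\limsup_{K\to\infty}\left|\frac1K\sum_{k=1}^K\mathbb E[\psi(\theta_k)]-\frac14\int_0^4\psi\right|\le\frac{\alpha B}{\epsilon}. \tag{3.2}$$

The loss is a smooth function of period $4$ plus many narrow wells. By (3.2), the iterates are almost uniformly distributed modulo the period, so they show almost no preference for the minimizers. The loss does not depend on $\alpha$, $\beta_1$, the noise, or the batch size. Adding coordinates on which $f$ does not depend gives examples in every dimension.

This failure differs from that of Reddi et al. [19], which AMSGrad repairs. It also differs from the heavy-ball cycles of [9] and their noisy versions [3], which occur on Lipschitz smooth losses for particular tunings.

The following heuristic explains the exponent; the proof does not rely on it. Rescale the momentum so that one step moves the iterate by $hp$. A row of wells of width about $h$ can trap a band of velocities $p$ of width $w=h^{(1+\nu)/2}$ and accelerate it by $w^2$ per step. The noise changes $p$ by about $h$ per step, so it releases a trapped iterate after $w^2/h^2$ steps. Trapping thus adds a velocity variance per step of about

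$$w\cdot (w^2)^2\cdot\frac{w^2}{h^2}=\frac{w^7}{h^2}.$$

For fixed $\alpha$, the damping per step is of order $h^2$. Trapping dominates when $w^7\gg h^4$, that is, when $\nu<1/7$.

The two theorems give the following dichotomy.

**Corollary 3.1.** *For Adam, let $\mathcal G(\alpha,\beta_1):=\limsup_{\beta_2\to1}\limsup_K\mathcal G_K$. For the three $0$-slow variants, let $\mathcal G(\alpha,\beta_1):=\limsup_K\mathcal G_K$. If $\nu>1/7$, then every problem satisfying (S1)–(S4) has*

$$\lim_{\alpha\to0}\ \sup_{1/2\le\beta_1<1}\mathcal G(\alpha,\beta_1)=0.$$

*If $\nu<1/7$, then this fails for some such problem.*

## 4 Conclusion and Future Work

When the gradient noise has a density, Lipschitz smoothness is not needed for a guarantee that covers all $\beta_1$ close to one. Continuous differentiability is not enough, and the boundary lies at the Hölder exponent $1/7$.

We have not settled the endpoint $\nu=1/7$. There the proof of Theorem 3.1 gives the same bound with an extra factor $\log^{1/4}(1/h)$. We do not claim that the power $1/16$ is optimal. For Adam with constant $\beta_2$, the required value of $\beta_2$ depends on $\alpha$ and $\beta_1$, so the choice $\beta_1=\beta_2$ is not covered. The threshold for noise without a density also remains to be determined.

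## Appendix A

Let $\alpha\le1/4$ and $\beta_1\ge1/2$, and put

$$\gamma:=1-\beta_1,\qquad h:=\sqrt{\alpha\gamma},\qquad\delta:=\alpha^{-1/2},\qquad\text{so that }\gamma=h^2\delta^2.$$

The *frozen iteration* is Algorithm 1 with $\hat m_k:=m_k$ and a constant diagonal matrix $\mathsf H$ whose diagonal entries lie in $[\epsilon,\epsilon+B]$. Set $x=\mathsf H^{1/2}\theta_k$ and $p=-\sqrt{\alpha/\gamma}\,\mathsf H^{-1/2}m_{k-1}$, and rescale $f$ and $g$ accordingly. One step sends $z=(x,p)$ to $z^+=(x^+,p^+)$, where

$$p^+=\beta_1p-hg(x),\qquad x^+=x+hp^+. \tag{A.1}$$

The rescaling changes only the constant in (S1)–(S4). Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $d,B,\epsilon,\nu$.

Start from any deterministic state with $\|m\|\le B$. This bound is preserved, so

$$h\|p\|\lesssim\alpha,\qquad\|p^+-p\|\lesssim h. \tag{A.2}$$

By (S3), the position after one step has density $O(h^{-2d})$. Given that position, the velocity after two steps has density $O(h^{-d})$. Hence the state after two steps has density $O(h^{-3d})$, and for all $n\ge2$ the state has a bounded, compactly supported density $\rho^{(n)}$.

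For an integer $L\ge2h^{-10}$, call $\rho:=L^{-1}\sum_{n=2}^{L+1}\rho^{(n)}$ an *occupation density*. From now on, $z$ has law $\rho$ and $g$ is independent of $z$. Telescoping gives

$$\|\operatorname{law}(z^+)-\operatorname{law}(z)\|_{L^1}\le h^{10}. \tag{A.3}$$

Define the energy and the Taylor remainder by

$$U(z):=f(x)+\tfrac12\|p\|^2,\qquad\mathcal R(z):=f(x+hp)-f(x)-h\nabla f(x)^\top p.$$

From (A.1) and (A.2),

$$U(z^+)-U(z)=\mathcal R(z)-\gamma\|p\|^2-hp^\top(g(x)-\nabla f(x))+O(h^2). \tag{A.4}$$

### A.1 Lemmas

**Lemma A.1.** *Fix $\alpha,\beta_1,L$, and $\tau>0$. Let $\psi$ be a bounded, uniformly continuous function of $\theta$ whose mean under every occupation density lies in $[a_1,a_2]$. Then there is $\kappa>0$ such that, for every $\kappa$-slow preconditioner, all limit points of $K^{-1}\sum_{k\le K}\mathbb E[\psi(\theta_k)]$ lie in $[a_1-\tau,a_2+\tau]$. The number $\kappa$ depends on $\psi$ only through its bound and modulus of continuity.*

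*Proof.* Start the frozen iteration from $(\theta_k,m_{k-1})$ with $\mathsf H=\mathsf H_{k-1}$, using the same fields $g_k,g_{k+1},\dots$ as Algorithm 1. By (S4) and induction, the distance between the two runs during $L+1$ steps is bounded by a deterministic increasing function of

$$e_k:=\beta_1^k+\max_{0\le l\le L}\|\mathsf H_{k+l}-\mathsf H_{k+l-1}\|,$$

and this function tends to $0$ with its argument. We have $\limsup_ke_k\le\kappa$ almost surely. Condition on the first $k$ fields and apply Fatou's lemma. For small $\kappa$ and all large $k$, this gives

$$\frac1L\sum_{n=2}^{L+1}\mathbb E[\psi(\theta_{k+n})]\in[a_1-\tau,a_2+\tau].$$

Averaging over $k$ proves the lemma. ∎

Split one step into stages with densities

$$\begin{aligned}
&\rho_0=\rho,\qquad \rho_1(x,p)=\beta_1^{-d}\rho(x,p/\beta_1),\qquad \rho_2(x,p)=\rho_1(x,p+hg(x)),\\
&\rho_3=\mathbb E[\rho_2],\qquad \rho_4(x,p)=\rho_3(x-hp,p).
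\end{aligned}$$

Only $\rho_2$ is random, and $\rho_4$ is the law of $z^+$.

For $s\ge0$, let $G(s)\in L^2(0,\infty)$ be the function $u\mapsto\sqrt2\,se^{-su}$. With $0/0:=0$,

$$\langle G(s),G(t)\rangle=F(s,t):=\frac{2st}{s+t},\qquad |G(s)|^2=s,\qquad|G(s)-G(t)|^2=\frac{(s-t)^2}{s+t}. \tag{A.5}$$

Put $\Psi_i:=G(\rho_i)$, a Hilbert-space-valued function of $L^2$ norm one. Let $(\xi,\eta)$ be the Fourier variables dual to $(x,p)$, and let $\mu_i:=|\widehat\Psi_i|^2\,d\xi\,d\eta$. This is a symmetric probability measure with characteristic function

$$\hat\mu_i(y)=\int F(\rho_i(z+y),\rho_i(z))\,dz,\qquad y\in\mathbb R^{2d}.$$

The definitions give three facts.

- $\mu_1$ is the image of $\mu_0$ under $\eta\mapsto\eta/\beta_1$, since $F$ is homogeneous of degree one.
- $\mu_3$ is the image of $\mu_4$ under $\eta\mapsto\eta+h\xi$.
- $\|\mu_4-\mu_0\|_{L^1}\le2h^5$, by (A.3) and (A.5).

**Lemma A.2.** *For all $y$, we have $|\hat\mu_3(y)-\mathbb E[\hat\mu_2(y)]|\lesssim\gamma$. Moreover,*

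$$\int\min\{1,h^2\|\eta\|^2\}\,d\mu_i\lesssim\gamma\qquad(i=0,1,3). \tag{A.6}$$

*Proof.* Let $I(\rho):=\mathbb E[\mathrm{KL}(\rho_2\|\rho_3)]$. Shears preserve differential entropy. Therefore one step, applied to a density $\rho$, increases its entropy by $I(\rho)+d\log\beta_1$.

The entropy of $\rho^{(2)}$ is at least $-O(\log(1/h))$. By (A.2), that of $\rho^{(L+2)}$ is at most $O(\log(L/h))$. The functional $I$ is convex, because relative entropy is jointly convex. Telescoping now gives, for the occupation density,

$$I\le d\log(1/\beta_1)+O(L^{-1}\log(L/h))\lesssim\gamma.$$

The Hessian of $F$ in the direction $(a,b)$ equals $-4(ta-sb)^2/(s+t)^3$. By the Cauchy–Schwarz inequality, this is at least $-a^2/s-b^2/t$. Thus $F$ is concave and $F+s\log s+t\log t$ is convex. Jensen's inequality, applied to both functions, gives

$$0\le\hat\mu_3(y)-\mathbb E[\hat\mu_2(y)]\le2I. \tag{A.7}$$

This proves the first assertion.

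By (A.5), $\|\Psi_2-\Psi_3\|_2^2\le2\int(\sqrt{\rho_2}-\sqrt{\rho_3})^2\le2\,\mathrm{KL}(\rho_2\|\rho_3)$. Let $\tilde g$ be an independent copy of $g$, and compare the two resulting copies of $\Psi_2$. Writing $\mathcal F_p$ for the Fourier transform in $p$, we obtain

$$\int\mathbb E\left[1-\cos\left(h\eta^\top(g(x)-\tilde g(x))\right)\right]|\mathcal F_p\Psi_1(x,\eta)|^2\,dx\,d\eta\lesssim\gamma.$$

The vector $g(x)-\tilde g(x)$ lies in a fixed ball and has a uniformly bounded density. Within this ball, the set of $u$ with $1-\cos(h\eta^\top u)\le c\min\{1,h^2\|\eta\|^2\}$ has volume tending to $0$ with $c$, uniformly in $\eta\ne0$. The expectation above is therefore $\gtrsim\min\{1,h^2\|\eta\|^2\}$. This proves (A.6) for $i=1$, and hence for $i=0$.

Finally, (A.7) gives $\hat\mu_3(0,v)\ge\mathbb E[\hat\mu_2(0,v)]=\hat\mu_1(0,v)$. Averaging over a centered Gaussian $v$ with covariance $h^2\,\mathrm{Id}$ proves (A.6) for $i=3$. ∎

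In the next two lemmas, $0<\nu<1/6$ and $|\xi|$ is the maximum norm. For $h^2\le\ell\le1$, put $\bar\ell:=\max\{\ell,h\}$ and $w_\ell:=(\bar\ell\ell^\nu)^{1/2}$. Considering $\ell\ge h$ and $\ell<h$ separately shows that

$$h^2\lesssim h\bar\ell\log(1/h)\lesssim w_\ell^3. \tag{A.8}$$

**Lemma A.3.** *For $h^2\le\ell\le1$,*

$$\mu_0(|\xi|\ge1/\ell)\lesssim(w_\ell\delta)^2,\qquad\int_{|\xi|\ge1/\ell}\frac{d\mu_0}{1+\|\eta\|^2/\delta^2}\lesssim(w_\ell\delta)^3.$$

*Proof.* Choose a real $\chi\in C_c^\infty(1/2,4)$ equal to $1$ on $[1,2]$. Choose a smooth cutoff $\chi_0$ equal to $1$ on the unit ball and supported in the ball of radius $2$. Fix a coordinate $l$ and $R\ge1$, and set

$$n(\eta):=\arctan(\eta_l/R)\chi_0(h\eta),\qquad Q_i:=\int\chi(\ell\xi_l)^2n(\eta)\,d\mu_i,\qquad A^2:=\int\chi(\ell\xi_l)^2\,d\mu_0.$$

We follow $Q_i$ through the four stages.

*Damping.* Since $|\eta^\top\nabla n(\eta)|\lesssim1$, we have $|Q_1-Q_0|\lesssim\gamma$.

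*Gradient step.* Put $u_\eta:=\mathcal F_p\Psi_1(\cdot,\eta)$. This stage multiplies $u_\eta$ by $e^{ih\eta^\top g(x)}$. The operator $P$ with symbol $\chi(\ell\xi_l)$ is convolution in $x_l$ with a Schwartz kernel of scale $\ell$. By (S4), its commutator with this multiplication has norm $O(h\|\eta\|\ell^\nu)$. Hence

$$\left|\,\|P(e^{ih\eta^\top g}u_\eta)\|_2-\|Pu_\eta\|_2\right|\lesssim h\|\eta\|\ell^\nu\|u_\eta\|_2.$$

The function $n$ is bounded and vanishes for $\|\eta\|>2/h$. The Cauchy–Schwarz inequality and (A.6) therefore give $|Q_2-Q_1|\lesssim\ell^\nu\sqrt\gamma A+\gamma$.

*Averaging over $g$.* We have $\arctan(\eta_l/R)=\int_0^\infty e^{-Rv}v^{-1}\sin(\eta_lv)\,dv$. Also, $\sin(\eta_lv)\chi_0(h\eta)$ is the Fourier transform of a function of $L^1$ norm $O(\min\{1,v/h\})$. Thus $\chi(\ell\xi_l)^2n(\eta)$ is the Fourier transform of a measure of total variation $O(\log(1/h))$. Lemma A.2 gives $|Q_3-\mathbb E[Q_2]|\lesssim\gamma\log(1/h)$.

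*Position step.* Use the facts listed before Lemma A.2, and remove $\chi_0$ by (A.6) with $i=0,3$. This gives

$$Q_3-Q_0=\int\chi(\ell\xi_l)^2\left(\arctan\frac{\eta_l+h\xi_l}R-\arctan\frac{\eta_l}R\right)d\mu_0+O(\gamma).$$

On the support of the integrand, $h\xi_l\ge h/(2\bar\ell)$. The difference of arctangents is therefore $\gtrsim h(\bar\ell R)^{-1}(1+\|\eta\|^2/R^2)^{-1}$.

Combining the four estimates with (A.8), we obtain

$$\int\frac{\chi(\ell\xi_l)^2\,d\mu_0}{1+\|\eta\|^2/R^2}\lesssim R\left(w_\ell^2\delta A+w_\ell^3\delta^2\right). \tag{A.9}$$

First take $R=1/w_\ell$. By (A.6), $\mu_0(\|\eta\|>R)\lesssim w_\ell^2\delta^2$. Hence $A^2\lesssim w_\ell\delta A+w_\ell^2\delta^2$, so $A\lesssim w_\ell\delta$. Now take $R=\delta$. The right side of (A.9) is then $O((w_\ell\delta)^3)$.

Sum these two bounds over the coordinates, over both signs of $\xi_l$ (by symmetry), and over the scales $\ell,\ell/2,\dots$, ending with $h^2$. The sums are geometric, and they cover $1/\ell\le|\xi|\le2h^{-2}$.

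If $|\xi|>2h^{-2}$, then $\|\eta\|>1/h$ or $\|\eta+h\xi\|>1/h$. By (A.6) with $i=0,3$, this region has $\mu_0$-measure $O(\gamma)$, which is absorbed by (A.8). ∎

**Lemma A.4 (Averaged descent lemma).** *Let $\phi\in C^1(\mathbb R^{2d})$ satisfy $|\phi|+\|\nabla\phi\|\le(1+\|p\|^2)^{-1}$. Then*

$$|\mathbb E[\phi(z)\mathcal R(z)]|\lesssim\delta^{3/2}h^2\sum_{\substack{\ell\text{ dyadic}\\h\le\ell\le1}}\ell^{(7\nu-1)/4}.$$

*The right side is $O(\delta^{3/2}h^2)$ if $\nu>1/7$, and $O(\delta^{3/2}h^{7(1+\nu)/4})$ if $\nu<1/7$.*

*Proof.* Let $\tilde\Psi$ be the part of $\Psi_0$ with frequencies $\|\eta\|\le1/h$. By (A.6),

$$\|\Psi_0-\tilde\Psi\|_2\lesssim h\delta,\qquad\|\nabla_p\tilde\Psi\|_2\lesssim\delta. \tag{A.10}$$

Suppose that $|\Theta|+\|\nabla_p\Theta\|\le1$ and that each $\Theta(\cdot,p)$ has spectrum in $|\xi|\ge3/\ell$. We claim that

$$|\mathbb E[\Theta(z)]|\lesssim(w_\ell\delta)^{3/2}. \tag{A.11}$$

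Split $\tilde\Psi=\Psi_{\rm lo}+\Psi_{\rm hi}$ at $|\xi|=1/\ell$. The function $|\Psi_{\rm lo}|^2$ has $x$-spectrum in $|\xi|\le2/\ell$, so it integrates to zero against $\Theta$. Since $\rho=|\Psi_0|^2$,

$$\mathbb E[\Theta(z)]=\langle\Psi_{\rm hi},\Theta\,(\tilde\Psi+\Psi_{\rm lo})\rangle_{L^2}+O(h\delta).$$

Apply the Cauchy–Schwarz inequality in Fourier space with weight $1+\|\eta\|^2/\delta^2$. The first factor is $O((w_\ell\delta)^{3/2})$ by Lemma A.3. The second is $O(1)$ by (A.10). Together with (A.8), this proves (A.11).

Let $T_\ell$ be a smooth, even Fourier cutoff in $x$, obtained by dilating a fixed symbol, that equals $1$ for $|\xi|\le4/\ell$ and $0$ for $|\xi|\ge5/\ell$. Let $\ell_*\in[h^2,2h^2)$ be dyadic. Write $f=T_1f+\sum_\ell f_\ell$ over dyadic $\ell\in[\ell_*,1]$, where

$$f_\ell:=T_{\ell/2}f-T_\ell f\quad(\ell>\ell_*),\qquad f_{\ell_*}:=f-T_{\ell_*}f.$$

The function $T_1f$ has a bounded Hessian, so it contributes $O(h^2)$.

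Hölder continuity gives $\|\nabla f_\ell\|\lesssim\ell^\nu$ for all $\ell$, and $\|\nabla^2f_\ell\|\lesssim\ell^{\nu-1}$ for $\ell\ge h$. The Taylor remainder $\mathcal R_\ell$ of $f_\ell$ therefore satisfies

$$|\mathcal R_\ell|+\|\nabla_p\mathcal R_\ell\|\lesssim(1+\|p\|^2)\,h^2\ell^\nu/\bar\ell.$$

Replacing $\phi$ by $T_{5\ell}\phi$ in $\mathbb E[\phi\mathcal R_\ell]$ costs $O(h^2\ell^\nu)$. The product $(T_{5\ell}\phi)\mathcal R_\ell$ has $x$-spectrum in $|\xi|\ge3/\ell$. By (A.11),

$$|\mathbb E[\phi\mathcal R_\ell]|\lesssim h^2\ell^\nu+\delta^{3/2}h^2\,\frac{\ell^\nu w_\ell^{3/2}}{\bar\ell}.$$

The last fraction equals $\ell^{(7\nu-1)/4}$ for $\ell\ge h$, and $h^{-1/4}\ell^{7\nu/4}$ for $\ell<h$. Summing over $\ell$ proves the lemma. ∎

### A.2 Construction and lemmas for Theorem 3.2

Fix $\nu\in(0,1/7)$. Choose an even $\varphi\in C^\infty(\mathbb R)$ with

$$\varphi(t)=0\ \ (|t|\ge1),\qquad\varphi'>0\text{ on }(0,1),\qquad\varphi(t)=t^2/2-1\ \ (|t|\le1/2).$$

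The *well* with center $c$ and radius $\lambda$ is the function $\lambda^{1+\nu}\varphi((x-c)/\lambda)$. For each integer $j\ge j_0$, where $j_0$ is a large constant, put

$$\ell:=2^{-j},\quad\lambda:=\frac\ell{4j},\quad a:=\frac{\ell^2\lambda^\nu}8,\quad N:=\left\lfloor\frac1{j^4\ell}\right\rfloor,\quad u_n:=\frac\ell j+na.$$

Let $M$ be the least integer with $u_{MN}\ge j\ell$. Then $u_{(M+1)N}\le2j\ell$. For $i\in\mathbb Z$, let $s(i)\in\{0,\dots,M-1\}$ be the residue of $i$ modulo $M$. Let $c_{i,0}$ be the midpoint of the interval $4i+2+(\frac1{j+1},\frac1j)$, and set

$$c_{i,n}:=c_{i,n-1}+u_{s(i)N+n}\qquad(1\le n\le2N).$$

The wells of *generation $j$* have centers $c_{i,n}$ and radius $\lambda$. Their supports are disjoint because $u_n\ge4\lambda$. They stay in the indicated intervals because $2N\cdot2j\ell\le4j^{-3}$.

Let $f$ be the sum of the wells of all generations $j\ge j_0$ and the wells of radius $1$ centered at the points $4i$. The derivatives of the generations tend to zero uniformly and have disjoint supports, so $f\in C^1$. The derivatives of the wells have a common $\nu$-Hölder constant and vanish at the ends of their supports. Hence $f'$ is bounded and $\nu$-Hölder. Also, $-1\le f\le0$, and $f=0$ on each interval $4i+[1,2]$.

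In one dimension, we absorb the frozen scalar $\mathsf H$ into the learning rate instead of rescaling $x$. Thus $\alpha$ is replaced by $\alpha':=\alpha/\mathsf H\le1/4$ in the definitions of $h$, $p$, and $\delta$.

In this subsection, $\alpha$ is fixed and $\beta_1\to1$, so $h\to0$ and $\gamma\asymp h^2$. Constants may now depend on $\alpha$ and $f$. All estimates and limits are uniform over $\mathsf H$ and over occupation densities.

Choose the generation $j$ with $\ell\le h<2\ell$. Write $X\preceq Y$ for $X\le Cj^CY$, and put

$$w:=\lambda^{(1+\nu)/2},\qquad r:=h^{(1+9\nu)/8}.$$

Since $\nu<1/7$ and $M\preceq h^{-\nu}$, comparison of exponents gives

$$\frac wr+\frac{h^{(3+7\nu)/4}}{r^3}+\frac h{w^{3/2}}\preceq\sqrt r,\qquad M\sqrt r\preceq h^{(1-7\nu)/16}. \tag{A.12}$$

**Lemma A.5.**

*(i) There are $\tilde\rho$ and $D$ with $\|\rho-\tilde\rho\|_1\lesssim h$, $\|\tilde\rho(x,\cdot)\|_{C^{1/2}}\le D(x)$, and $\int D\lesssim1$.*

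*(ii) Suppose that $|\Theta|\le1$ and each $\Theta(x,\cdot)$ is supported in an interval of length $t$. Then $|\mathbb E[\Theta]|\lesssim t+h$. If also $\int\Theta(x,p)\,dp=0$ for all $x$, then $|\mathbb E[\Theta]|\lesssim t^{3/2}+h$.*

*(iii) If $|Y|\le1$ and $Y$ is supported in $|p|\preceq1$, then $|\mathbb E[Y(x+thp,p)-Y(x,p)]|\preceq w$ for $t\in[0,1]$.*

*Proof.* For (i), take $\tilde\rho=|\tilde\Psi|^2$ and use (A.10) with the embedding $H^1(\mathbb R)\subset C^{1/2}(\mathbb R)$. Part (ii) follows from (i).

For (iii), let $\rho^*$ be the squared modulus of the part of $\Psi_0$ with $|\xi|<1/h$. The first bound in Lemma A.3 and a dyadic sum give $\|\rho-\rho^*\|_1+h\|\partial_x\rho^*\|_1\lesssim h^{(1+\nu)/2}$. Replace $\rho$ by $\rho^*$ and change variables in $x$. ∎

**Lemma A.6.** *Let $V(x,e)$ be smooth and vanish unless $j^{-3}\le e\le j^3$. Suppose that $|\partial_e^bV|+|\partial_x\partial_e^bV|\preceq r^{-1-b}$ for $b=0,1,2$. Then, for either sign,*

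$$\left|\mathbb E\left[1_{\{\pm p>0\}}\,p\,(\partial_xV)(x,U(z))\right]\right|\preceq\sqrt r.$$

*Proof.* Apply (A.3) to $\Theta:=1_{\{\pm p>0\}}V(x,U)$. If $\Theta(z)$ or $\Theta(z^+)$ is nonzero, then $j^{-3/2}\lesssim|p|\lesssim j^{3/2}$, because $-1\le f\le0$. In that case $p$ and $p^+$ have the same sign, and $|U(z^+)-U(z)|\preceq h$. Up to an error $\preceq h^2r^{-3}$, the increment of $\Theta$ is therefore

$$1_{\{\pm p>0\}}\left[hp\int_0^1\partial_xV(x+thp,U(z))\,dt+\partial_eV(x,U(z))\,(U(z^+)-U(z))\right].$$

By (A.4) and Lemma A.4, the expectation of the second term has absolute value $\preceq r^{-3}h^{7(1+\nu)/4}$.

Now divide by $h$. In the first term, replacing $U(x,p)$ by $U(x+thp,p)$ costs $\preceq hr^{-2}$. Removing the shift by Lemma A.5(iii) then costs $\preceq w/r$. All errors are $\preceq\sqrt r$ by (A.12). ∎

**Lemma A.7.** *For every fixed $e>0$, $\mathbb P(0\le U(z)\le e)\to0$.*

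*Proof.* We first treat $p>0$.

*Step 1: trapped orbits.* Write $z^+=\Phi(x,p+\Delta)$, where

$$\Phi(x,p):=(x+hp-h^2f'(x),\,p-hf'(x)),\qquad\Delta:=-\gamma p-h\zeta.$$

With $\Lambda:=\lambda^{\nu-1}$, we have $f'(x)=\Lambda(x-c_{i,n})$ for $|x-c_{i,n}|\le\lambda/2$. Put

$$y_0:=\frac a{h^2\Lambda}\le\frac\lambda8,\qquad v_{i,n}:=\frac{u_{s(i)N+n}}h,\qquad z_{i,n}:=(c_{i,n}-y_0,v_{i,n})\qquad(1\le n\le2N).$$

Then $v_{i,n}\in[1/(2j),2j]$, and $\Phi(z_{i,n})=z_{i,n+1}$ for $n<2N$.

Near this orbit, $\Phi$ acts on deviations $(y,q)$ by $q^+=q-h\Lambda y$ and $y^+=y+hq^+$. This linear map preserves the form

$$\mathcal Q(y,q):=q^2+\Lambda y^2-h\Lambda yq.$$

Since $h^2\Lambda\to0$, the ellipse $\mathcal Q\le w^2/100$ lies in $|y|\le\lambda/7$, $|q|\le w/7$. Its translate by $z_{i,n}$ thus lies where $f'$ is affine.

Choose a fixed smooth $\chi_*\ge0$ with $\chi_*(0)>0$ that vanishes on $[1/100,\infty)$. Let $\chi_{i,n}$ be $\chi_*(\mathcal Q(z-z_{i,n})/w^2)$, normalized to have integral one. Since $\Phi$ is a bijection,

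$$\chi_{i,n+1}\circ\Phi=\chi_{i,n},\qquad|\partial_p^b\chi_{i,n}|\preceq h^{-1}w^{-1-b}\quad(b\le3).$$

*Step 2: the density is almost constant along these orbits.* Let $J_{i,n}:=\mathbb E[\chi_{i,n}(z)]$. Let $X:=\sum_i\sum_{n<2N}\pm\chi_{i,n}$, with the signs of $J_{i,n+1}-J_{i,n}$. The summands have disjoint supports in $x$. By (A.3),

$$\sum_{i,n}|J_{i,n+1}-J_{i,n}|=\mathbb E[X(x,p+\Delta)-X(x,p)]+O(h).$$

Let $\sigma^2:=\mathbb E[\zeta^2]$. Expand in $\Delta$ and average over $\zeta$. We bound the resulting terms by Lemma A.5(ii) with $t\asymp w$.

- The terms $-\gamma p\,\partial_pX$ and $\frac12\gamma^2p^2\partial_p^2X$ contribute $\preceq h/w$.
- The term $\frac12h^2\sigma^2\partial_p^2X$ has zero integral in $p$, so it contributes $\preceq hw^{-3}(w^{3/2}+h)$.
- The third-order remainder contributes $\preceq h^2w^{-3}$.

By (A.12),

$$\sum_{i,n}|J_{i,n+1}-J_{i,n}|\preceq hw^{-3/2}\preceq\sqrt r. \tag{A.13}$$

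*Step 3: comparison with the flat intervals.* Let $\omega$ be a smooth probability density supported in $(1,2)$, and put $\omega_i:=\omega(\cdot-4i)$. Let $\vartheta$ be a smooth probability density on $[-r,r]$, obtained by scaling a fixed one. Define

$$S_i(v):=\mathbb E[\omega_i(x)\vartheta(p-v)],\qquad\omega_{i,n}(x):=\int\chi_{i,n}(x,p)\,dp.$$

Note that $N^{-1}\sum_{i,n}\omega_{i,n}\lesssim(N\lambda)^{-1}\preceq1$. Since $w\le r$, Lemma A.5(i) gives

$$\frac1N\sum_{i,n}\left|J_{i,n}-\mathbb E[\omega_{i,n}(x)\vartheta(p-v_{i,n})]\right|\preceq\sqrt r+\frac hw\preceq\sqrt r.$$

Let $\Gamma_{i,n}$ be the compactly supported primitive of $\omega_{i,n}-\omega_i$. Apply Lemma A.6, with arbitrary signs, to

$$V(x,e)=\frac1N\sum_{i,n}\pm\Gamma_{i,n}(x)\frac{\vartheta(\sqrt{2e}-v_{i,n})}{\sqrt{2e}}.$$

On the support of $\partial_xV$ we have $|f|\le w^2$. Replacing $\sqrt{2U}$ by $p$ there costs $\preceq w^2/r^2$. Choosing the signs appropriately, we obtain

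$$\frac1N\sum_{i,n}|J_{i,n}-S_i(v_{i,n})|\preceq\sqrt r. \tag{A.14}$$

Similarly, apply Lemma A.6 to $\sum_i\pm\Gamma_i(x)\vartheta(\sqrt{2e}-t_i)/\sqrt{2e}$, where $\Gamma_i$ is the compactly supported primitive of $\omega_{i+1}-\omega_i$. For any choice of $t_i\in[1/(2j),2j]$, this gives

$$\sum_i|S_{i+1}(t_i)-S_i(t_i)|\preceq\sqrt r. \tag{A.15}$$

*Step 4: chaining the orbits.* Define

$$S_i^s:=\frac1N\sum_{n=1}^NS_i(u_{sN+n}/h),\qquad S^s:=\sum_iS_i^s,\qquad Z_s:=\sum_{i:\,s(i)=s}S_i^s.$$

Compare the averages of $J_{i,n}$ over $n\le N$ and over $n>N$. By (A.13) and (A.14),

$$\sum_i\left|S_i^{s(i)+1}-S_i^{s(i)}\right|\preceq\sqrt r.$$

By (A.15), we may replace $S_i^{s(i)+1}$ here by $S_{i+1}^{s(i)+1}$. Hence $\sum_{s=0}^{M-2}|Z_{s+1}-Z_s|\preceq\sqrt r$.

For fixed $s$, (A.15) also shows that the sums of $S_i^s$ over any two residue classes differ by $\preceq\sqrt r$. Therefore $|S^s-MZ_s|\preceq M\sqrt r$. It follows that

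$$\max_{s,s'<M}|S^s-S^{s'}|\preceq M\sqrt r,$$

and the left side tends to $0$ by (A.12).

Let $S:=\sum_iS_i$. Lemma A.5(i) gives $|S(v)-S(v')|\lesssim|v-v'|^{1/2}+h/r$. The numbers $S^s$ are averages of $S$ over consecutive blocks of width $Na/h\to0$, and these blocks cover $[1/j,j/2]$. So the oscillation of $S$ on $[1/j,j/2]$ tends to $0$. Since $S\ge0$ and $\int S\le\|\omega\|_\infty$, we conclude that

$$\sup_{[1/j,\,j/2]}S\to0.$$

*Step 5: conclusion.* Fix a nonnegative $W\in C_c^\infty(0,\infty)$. Step 4 gives

$$\mathbb E\Big[1_{\{p>0\}}\,pW(U)\sum_i\omega_i(x)\Big]=\int_0^\infty vW(v^2/2)S(v)\,dv+O(r)\to0.$$

Apply Lemma A.6 to $\Gamma(x)W(e)$, where $\Gamma$ is a periodic primitive of $\sum_i\omega_i-1/4$. This yields $\mathbb E[1_{\{p>0\}}\,pW(U)]\to0$.

For $p<0$, use the points $(c_{i,n-1}-y_0,-v_{i,n})$. The map $\Phi$ sends the point with index $n+1$ to the point with index $n$. The same argument, with $\vartheta(-p-v)$ in place of $\vartheta(p-v)$, then applies.

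Since $|p|\ge\sqrt{2U}$ when $U\ge0$, we get $\mathbb P(e'\le U\le e)\to0$ for every $e'>0$. Finally, Lemma A.5(ii) gives $\mathbb P(|U|\le e')\lesssim\sqrt{e'}+h$. Letting $e'\to0$ proves the lemma. ∎

**Lemma A.8.** *For every fixed $R$, $\mathbb P(|p|\le R)\to0$.*

*Proof.* By Lemma A.7, it suffices to show that $\mathbb P(U<0)\to0$. By Lemma A.5(ii), the wells of radius at most $\lambda_0$ contribute $O(\lambda_0^{(1+\nu)/2}+h)$ to this probability. Only finitely many radii exceed $\lambda_0$. It is thus enough to treat the wells of one fixed radius.

Translate all these wells to the origin and add the corresponding restrictions of $\rho$. Let $\Omega$ be the region $\{U<0\}$ of the translated well. Along any sequence $h\to0$, pass to a subsequence on which $\alpha'$ converges and these measures converge vaguely on $\Omega$ to a measure $\bar\rho$. By Lemma A.5(ii), no mass escapes to $\partial\Omega$, and $\bar\rho$ has no atom at the bottom of the well. We must show that $\bar\rho=0$.

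The well is smooth. Applying (A.3) to test functions in $C_c^\infty(\Omega)$ and dividing by $h$ shows that $\bar\rho$ is invariant under the flow $\dot x=p$, $\dot p=-f'(x)$. Each level set $\{U=e\}$ above the bottom is a single periodic orbit. Hence

$$\int\Theta\,d\bar\rho=\int\Big(\oint_{U=e}\Theta\,dt\Big)\varpi(de)$$

for some measure $\varpi$. If $\mathcal A(e)$ is the area enclosed by the orbit, then $\oint dt=\mathcal A'(e)$ and $\oint p^2\,dt=\mathcal A(e)$.

Put $\tilde U:=U-\frac h2pf'(x)$. Taylor expansion gives $\tilde U\circ\Phi-\tilde U=O(h^3)$ in the well. Let $W$ be smooth and vanish near $[0,\infty)$, with $W'$ compactly supported strictly above the bottom energy. Apply (A.3) to $W(\tilde U)$ in these wells, divide by $\gamma$, and pass to the limit. With $T:=\lim\alpha'\sigma^2/2>0$, we obtain

$$\int\left[-p^2W'(U)+T\left(W'(U)+p^2W''(U)\right)\right]d\bar\rho=0.$$

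In terms of $u:=W'\mathcal A$, which is an arbitrary test function, this reads $\int(Tu'-u)\,d\varpi=0$. Therefore $\bar\rho=c\exp(-U/T)\,dx\,dp$ for some $c\ge0$.

Over the central half of the well, consider the two strips of height $t$ immediately below and above the curve $p=\sqrt{-2f(x)}$. By Lemma A.5(ii), their masses differ by $O(t^{3/2}+h)$. The mass of the upper strip tends to $0$ by Lemma A.7. The limiting mass of the lower strip is at least a positive constant times $ct$. Letting $t\to0$ gives $c=0$. ∎

### A.3 Proof of Theorem 3.1

Since $g$ is bounded, we may decrease $\nu$ and assume that $1/7<\nu<1/6$. Add a constant to $f$ so that $f\ge1$.

Concavity gives $\log U(z^+)-\log U(z)\le(U(z^+)-U(z))/U(z)$. By (A.2) and (A.3), the left side has expectation $O(h^2)$. Use (A.4), and apply Lemma A.4 to a constant multiple of $1/U$. This gives

$$\gamma\,\mathbb E\left[\|p\|^2/U\right]\le\mathbb E[\mathcal R/U]+O(h^2)\lesssim\delta^{3/2}h^2.$$

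Since $f$ is bounded, it follows that

$$\mathbb E\left[\min\{1,\|p\|^2\}\right]\lesssim\alpha^{1/4}. \tag{A.16}$$

Let $\tilde f$ be a mollification of $f$ at a scale $\ell\le1$, and put $u:=\nabla\tilde f$. Since $\nabla f$ is $1/7$-Hölder, so is $u$, and

$$\|u-\nabla f\|\lesssim\ell^{1/7},\qquad\|\nabla u\|\lesssim\ell^{-6/7}.$$

Let $\pi(p):=p/(1+\|p\|^2)$. Its Jacobian is $\mathrm{Id}+O(\min\{1,\|p\|^2\})$. By (A.2), the increment of $u(x)^\top\pi(p)$ over one step is

$$u(x)^\top(p^+-p)+O\left(h\ell^{-6/7}\left(\min\{1,\|p\|^2\}+h^2\right)\right).$$

Take expectations and use (A.3), (A.16), and $\gamma/h=h/\alpha$. We obtain

$$\left|\mathbb E[u^\top\nabla f]+\alpha^{-1}\mathbb E[hu^\top p]\right|\lesssim\ell^{-6/7}\alpha^{1/4}.$$

Next, (A.2) gives $\tilde f(x^+)-\tilde f(x)=hu(x^+)^\top p^+ +O(\alpha^{8/7})$. Two applications of (A.3) then give $|\mathbb E[hu^\top p]|\lesssim\alpha^{8/7}$. Since $\|\nabla f\|^2\le2u^\top\nabla f+\|u-\nabla f\|^2$, we conclude that

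$$\mathbb E\left[\|\nabla f(x)\|^2\right]\lesssim\ell^{2/7}+\ell^{-6/7}\alpha^{1/4}+\alpha^{1/7}.$$

The choice $\ell=\alpha^{7/32}$ makes the right side $O(\alpha^{1/16})$ for every occupation density. Undo the rescaling, and apply Lemma A.1 with $\psi=\|\nabla f\|^2$ and $\tau=\alpha^{1/16}$. ∎

### A.4 Proof of Theorem 3.2

Use the loss and the normalization of Section A.2, with $\alpha\le\min\{1,\epsilon\}/4$. Let $\psi$ be $1$-Lipschitz with period $4$. We may assume that it has mean zero. Let $\Gamma(x):=\int_0^x\psi$.

Since $h|p^+|\le\alpha B/\epsilon$, the function $\Theta:=\Gamma(x)\,p/(1+p^2)$ satisfies

$$\frac{\Theta(z^+)-\Theta(z)}h=\frac{(p^+)^2}{1+(p^+)^2}\,(\psi(x)+e)+O\left(\frac1{1+p^2}\right),\qquad|e|\le\frac{\alpha B}{2\epsilon}.$$

By (A.3) and Lemma A.8,

$$|\mathbb E[\psi(x)]|\le\frac{\alpha B}{2\epsilon}+o(1)\qquad(\beta_1\to1),$$

uniformly over $\psi$ and over occupation densities. For $\beta_1$ close enough to one, Lemma A.1 with $\tau=\alpha B/(4\epsilon)$ gives (3.2).

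Finally, $(f')^2\ge\psi_0:=\sum_i\varphi'(\cdot-4i)^2$. The function $\psi_0$ is smooth and has period $4$. Since $\int_0^1\varphi'=1$, its mean is $\frac12\int_0^1(\varphi')^2\ge\frac12$. Applying (3.2) to $\psi_0/\|\psi_0'\|_\infty$ gives

$$\liminf_{K\to\infty}\mathcal G_K\ge\frac12-\|\psi_0'\|_\infty\frac{\alpha B}\epsilon.$$

This proves (3.1) for all sufficiently small $\alpha$. ∎

### A.5 Proof of Corollary 3.1

Fix $\alpha$ and $\beta_1$, and let $\kappa$ be given by the relevant theorem. Adam is $\kappa$-slow as soon as $B\sqrt{1-\beta_2}\le\kappa$, and a $0$-slow sequence is $\kappa$-slow for every $\kappa>0$. The two assertions now follow from Theorems 3.1 and 3.2. ∎
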